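\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}

\begin{document}

\begin{center}
{\Large Generic Non-emptiness of the Fuzzy Core when Quasi-concave Utilities Attain Their Maxima on Euclidean Balls}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}
Consider a pure exchange economy with finitely many agents and goods, closed convex consumption sets, compact feasible sets and quasi-concave real-valued utility functions. Suppose that each agent has a best bundle in every closed ball that meets her consumption set. We prove that the endowments with an empty fuzzy core lie in countably many Lipschitz hypersurfaces. If the consumption sets have interior points, the fuzzy core is therefore nonempty at almost all endowments. No semi-continuity, monotonicity, nonsatiation or coalitional stability is assumed. For increasing quasi-concave utilities on the nonnegative orthant, the attainment condition gives a quasi-equilibrium at every endowment, and at most countably many empty fuzzy cores along any strictly increasing path of endowments. Conversely, any such utility that violates the condition can be paired with a concave differentiable one so that both conclusions fail. A version with countably many exceptions holds in Hausdorff topological vector spaces, under a desirability assumption and attainment on ellipses.

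{\it Keywords:}
Fuzzy core, exchange economy, discontinuous utility, quasi-equilibrium, generic existence, maximal domain

\section{Introduction}

The fuzzy core of \citet{aubin1979} consists of the feasible allocations that survive objections by coalitions whose members take part at arbitrary rates. It is contained in the ordinary core, and in classical convex economies it is the set of competitive allocations. Direct proofs of its non-emptiness for continuous quasi-concave utilities are due to \citet{predtetchinski2005} and \citet{allouch2008}. \citet{liu2022} showed that upper semi-continuity suffices.

Two approaches go beyond upper semi-continuity. \citet{allouch2004} obtain Edgeworth equilibria from compactness of the set of individually rational feasible utility vectors. \citet{song2026}, building on the work of \citet{reny1999} and \citet{uyanik2015} on discontinuous games, obtain a nonempty fuzzy core from \emph{local fuzzy-coalition stability}. This requires every blocked allocation to have a neighborhood in which a fixed list of threats, one for each coalition, blocks every allocation outside the fuzzy core. Both hypotheses concern the economy as a whole at a given endowment, and the second refers to the fuzzy core itself. \citet{song2026} close by pointing to the gap between such sufficient conditions and actual existence.

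We ask what must be assumed about each agent separately. Our condition is that she can solve a one-person problem: her utility attains its maximum on every closed ball. This does not guarantee a nonempty fuzzy core at every endowment (Example \ref{ex-ties}). It does so at almost every endowment. For quasi-concave utilities, closed convex consumption sets and compact feasible sets, we prove the following.

\begin{enumerate}
\item With finitely many goods and attainment on balls, the endowments with an empty fuzzy core lie in countably many Lipschitz hypersurfaces (Theorem \ref{thm-main}). Satiation and thick indifference classes are allowed.
\item If the utilities are also increasing on $\R^\ell_+$, a quasi-equilibrium always exists, and each strictly increasing path of endowments contains only countably many exceptions. If they are strictly increasing in each good and every good is present, the same is true of the common rescalings of an endowment profile, even when some agents own nothing (Theorem \ref{thm-mon}).
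\item Among increasing quasi-concave utilities, attainment on balls is necessary for each of the first two conclusions in item 2, in the sense of a maximal domain (Theorem \ref{thm-conv}).
\item In a Hausdorff topological vector space, assume attainment on ellipses and a commonly desirable bundle in the sense of (B1) below. Then the fuzzy core is nonempty after all but countably many uniform grants of that bundle (Theorem \ref{thm-inf}).
\end{enumerate}

The first result cannot be obtained by verifying the earlier hypotheses generically. Under its assumptions, local fuzzy-coalition stability and compactness of the utility set can both fail on an open set of endowments (Example \ref{ex-stab}). Walrasian equilibrium can also fail to exist on an open set (Example \ref{ex-walras}). So the result does not follow from an equilibrium theorem for discontinuous preferences, such as that of \citet{he2016}.

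The proof examines the set of bad endowments directly. Because utility is real-valued, every objection can be described by rational utility targets. This divides the bad endowments into countably many sets. We show that each point of such a set is touched by an open convex region that misses the set, which forces the set to be small.

Some of the ingredients have precedents. Attainment of maxima without semi-continuity was characterized by \citet{tian1995}. Dispersed or generic endowments have been used to overcome nonconvex consumption sets, by \citet{yamazaki1978} for a continuum of agents and by \citet{manjunath2026} for finite markets with indivisible items and continuous utilities. The latter paper also passes through quasi-equilibria.

Section \ref{sec-2} presents the model, an example and two known tools. Section \ref{sec-3} proves the theorems and gives further examples. Section \ref{sec-4} concludes.

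\section{Fuzzy core and thin sets of endowments}\label{sec-2}

\subsection{Fuzzy core of exchange economies}

The set of agents is $N=\{1,\dots,n\}$, and the commodity space $L$ is a real Hausdorff topological vector space. Agent $i$ has a consumption set $X_i\subset L$ and a utility function $u_i:X_i\to\R$. These are held fixed, while the endowment $w$ varies in $X=\prod_i X_i$. Put
\[
F(w)=\Big\{x\in X:\sum_i x_i=\sum_i w_i\Big\}.
\]
Except in Lemma \ref{lem-usc} and Section \ref{sec-inf}, $L=\R^\ell$ with the Euclidean norm, and $e=(1,\dots,1)$. We write $y\gg x$ when $y$ exceeds $x$ in every coordinate. The assumptions are as follows.
\begin{itemize}
\item[(A1)] Each $X_i$ is nonempty, closed and convex, and each $u_i$ is quasi-concave.
\item[(A2)] $F(w)$ is compact for every $w\in X$.
\item[(A3)] Each $u_i$ attains a maximum on $B\cap X_i$ for every closed ball $B$ that meets $X_i$.
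\end{itemize}
Upper semi-continuous functions satisfy (A3). So do functions with finitely many values, and nondecreasing transformations of functions satisfying (A3).

\begin{definition}
A \emph{threat} of a nonempty coalition $S\subset N$ at $w$ is a pair $(\pi,y)\in(0,\infty)^S\times\prod_{i\in S}X_i$ with $\sum_{i\in S}\pi_i(y_i-w_i)=0$. It \emph{blocks} $x$ if $u_i(y_i)>u_i(x_i)$ for all $i\in S$. The \emph{fuzzy core} $C_f(w)$ is the set of $x\in F(w)$ that no threat blocks.
\end{definition}

The scale of $\pi$ is immaterial, and we put $\pi_i=0$ for $i\notin S$. Allowing only equal weights gives the ordinary core.

\begin{definition}
An allocation $x\in F(w)$ is \emph{price-supported} if there is $p\ne0$ such that, for all $i$ and all $y\in X_i$,
\begin{equation}\label{eq-support}
u_i(y)>u_i(x_i)\quad\Longrightarrow\quad p\cdot y\ge p\cdot w_i .
\end{equation}
The set of these allocations is denoted by $PS(w)$.
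\end{definition}

A function $u$ on $\R^\ell_+$ is \emph{increasing} if $y\ge x$ implies $u(y)\ge u(x)$ and $y\gg x$ implies $u(y)>u(x)$. When all utilities are increasing, \eqref{eq-support} gives $p\ge0$ and $p\cdot x_i\ge p\cdot w_i$. Feasibility then gives $p\cdot x_i=p\cdot w_i$ for all $i$. In this case we call $(p,x)$ a \emph{quasi-equilibrium}, and we may take $p$ in the unit simplex $\Delta\subset\R^\ell$.

The next inclusion is the usual separation argument.

\begin{proposition}\label{pro-sep}
Under (A1), $C_f(w)\subset PS(w)$ for every $w\in X$.
\end{proposition}
\begin{proof}
Let $x\in C_f(w)$. The sets $\{y-w_i:y\in X_i,\ u_i(y)>u_i(x_i)\}$ are convex. If $0$ were in the convex hull of their union, grouping terms by agent would give a blocking threat. Hence some $p\neq0$ is nonnegative on that hull.
\end{proof}

The following example shows what can be hoped for under (A3).

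\begin{example}\label{ex-ties}
Let $X_1=X_2=\R^2_+$ and $u_2(a,b)=\sqrt{ab}$. Fix $D\subset(0,\infty)$. Agent 1 ranks bundles by the total $t=a+b$. When $t\in D$, she breaks ties in favor of the first good. If $D=\{d_1,d_2,\dots\}$ is countable, this ranking is represented by
\[
u_1(a,b)=t+\sum_{k:\,d_k<t}2^{-k}+\sum_{k:\,d_k=t}2^{-k}\frac{a}{1+t}.
\]
The function $u_1$ is increasing and quasi-concave, and it attains a maximum on every nonempty compact set.

Write $w_i=(a_i,b_i)$ and $\mu=(a_2+b_2)/2$. Let $\Omega$ be the open set of $w\gg0$ with $a_2<\mu<a_1+a_2$. On $\Omega$ the supply of each good exceeds $\mu$. Let $(p,x)$ be a quasi-equilibrium at $w\in\Omega$. Condition \eqref{eq-support} for agent 2 forces $p\gg0$, and $x_2$ is her demand. If one good were dearer than the other, agent 1 would consume none of it and agent 2 less than $\mu$, which is infeasible. So the prices are equal and $x_2=(\mu,\mu)$. Then $x_1$ has the same total as $w_1$ and less of the first good.

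If $a_1+b_1\in D$, agent 1 blocks $x$ alone. Otherwise this allocation is Walrasian and belongs to the fuzzy core. By Proposition \ref{pro-sep}, for $w\in\Omega$,
\[
C_f(w)=\emptyset\iff a_1+b_1\in D .
\]
The bad endowments in $\Omega$ can thus be a dense union of pieces of hyperplanes.

The argument also applies to $D=(0,\infty)$, where the ranking is lexicographic and has no utility representation. The fuzzy core is then empty throughout $\Omega$. Real-valued utility is therefore essential below.
\end{example}

\subsection{Thin sets and the upper semi-continuous case}

A \emph{Lipschitz hypersurface} in $\R^d$ is the graph of a Lipschitz function over a hyperplane. We call a set \emph{thin} if it is covered by countably many Lipschitz hypersurfaces. Thin sets are Lebesgue null and meagre, and a countable union of thin sets is thin. The following criterion is classical; see \citet[Chapter IX]{saks1937}.

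\begin{lemma}\label{lem-thin}
Let $A\subset\R^d$. Suppose that each $a\in A$ lies in the closure of an open convex set $G(a)$ disjoint from $A$. Then $A$ is thin.
\end{lemma}
\begin{proof}
For $a\in A$ choose a rational vector $v\ne0$ and a rational $\rho>0$ such that the closed ball $B(a+v,\rho)$ lies in $G(a)$. By convexity, $B(a+tv,t\rho)\subset G(a)$ for $0<t\le1$. Divide $A$ into countably many pieces, each with constant $(v,\rho)$ and diameter at most $|v|$.

Two points of a piece can be labeled so that $a'-a=tv+\zeta$ with $\zeta\perp v$ and $0\le t\le1$. Since $a'\notin G(a)$, we have $t\le|\zeta|/\rho$. The piece is thus a Lipschitz graph over a subset of $v^\perp$, and a Lipschitz function extends to all of $v^\perp$.
\end{proof}

The next result is also known (\citealp{liu2022}; \citealp[Corollary 3.1]{song2026}). It is needed only in Section \ref{sec-inf}. We include a short proof from the lemma of \citet{scarf1967}, in the following form \citep[see][]{aharoni1998}.

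Let $m>n$. Let $A$ be a nonnegative $n\times m$ matrix with no zero column, whose first $n$ columns form the identity. Let $(c_{ik})$ be an $n\times m$ matrix with $c_{ii}\le c_{ik}\le c_{ij}$ whenever $i,j\le n<k$ and $i\ne j$. Then there are a set $J$ of $n$ columns and a vector $\lambda\ge0$ supported on $J$ such that $A\lambda=(1,\dots,1)$ and every column $k$ has a row $i$ with $c_{ik}\le\min_{j\in J}c_{ij}$.

\begin{lemma}\label{lem-usc}
Let $L$ be any real Hausdorff topological vector space. If (A1) and (A2) hold and every $u_i$ is upper semi-continuous, then $C_f(w)\ne\emptyset$ for all $w\in X$.
\end{lemma}
\begin{proof}
Each threat blocks a relatively open subset of $F(w)$. By compactness it suffices to find, for any finite list of threats, an allocation that none of them blocks. We find one with $u_i(x_i)\ge u_i(w_i)$ for all $i$, so we may discard the threats that give some member less than $u_i(w_i)$. If none remains, take $x=w$.

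Otherwise number the remaining threats as $(\pi^k,y^k)$, $n<k\le m$. For $k\le n$ use the threat $(1,w_k)$ of $\{k\}$. Let $A$ have columns $\pi^k$. Put $c_{ik}=u_i(y^k_i)$ if $\pi_i^k>0$, and give all other entries a common larger value. Take $J$ and $\lambda$ from Scarf's lemma, and set $x_i=\sum_j\lambda_j\pi_i^jy_i^j$.

Each $x_i$ is a convex combination, and $x\in F(w)$. By quasi-concavity, $u_i(x_i)\ge\min_{j\in J}c_{ij}\ge u_i(w_i)$. The minimum is less than the common large value, because $\pi_i^j>0$ for some $j\in J$. So for each $k$ the row supplied by the lemma satisfies $\pi_i^k>0$ and $u_i(y_i^k)\le u_i(x_i)$.
\end{proof}

\section{Non-emptiness of the fuzzy core at generic endowments}\label{sec-3}

\subsection{Economies with finitely many goods}

For $y\in X_i$, $p\ne0$ and $m\in\R$, put
\[
U_i(y)=\{x\in X_i:u_i(x)\ge u_i(y)\},\qquad
H_i(p,m)=\{y\in X_i:p\cdot y<m\},
\]
\[
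Q_i(p,m)=\{x\in X_i:u_i(x)\ge u_i(y)\text{ for all }y\in H_i(p,m)\}.
\]
Under (A1) these sets are convex. Condition \eqref{eq-support} says that $x_i\in Q_i(p,p\cdot w_i)$. Assumption (A3) enters only through the following lemma about one agent, whose index we omit.

\begin{lemma}\label{lem-one}
Assume (A1) and (A3). Write $H=H(p,m)$ and $Q=Q(p,m)$. Let $x$ be a point of the consumption set with $x\in\cl U(y)$ for every $y\in H$.
\begin{itemize}
\item[(i)] $x\in\cl Q$.
\item[(ii)] If $p\cdot x=m$ and $Q\cap H=\emptyset$, then $x\in Q$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A closed ball of positive radius centered at $x$ meets $U(y)$ for every $y\in H$. A maximizer of $u$ on this ball therefore lies in $Q$, and the radius is arbitrary.

(ii) Let $B$ be the closed ball with center $x-p$ and radius $|p|$. It contains $x$, and all its other points cost less than $m$. Let $y\in H$. For small $\lambda>0$,
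\[
|\lambda(y-x)+p|^2=|p|^2+2\lambda\,p\cdot(y-x)+\lambda^2|y-x|^2<|p|^2,
\]
so $(1-\lambda)x+\lambda y\in\inte B$. Replacing $x$ by a nearby point of the convex set $U(y)$ gives a point of $B\cap U(y)$. Hence a maximizer $z$ of $u$ on $B$ lies in $Q$. Then $z\notin H$, and so $z=x$.
\end{proof}

The next lemma does not use (A3). Its proof uses the price ball and the extra income $1-|p|$ of \citet{bergstrom1976}; see also the equilibria with slack of \citet{mascolell1992}.

\begin{lemma}\label{lem-fix}
Assume (A1) and (A2). For every $w\in X$ there are a unit vector $p$ and $x\in F(w)$ such that $x_i\in\cl U_i(y)$ for all $i$ and all $y\in H_i(p,p\cdot w_i)$.
\end{lemma}
\begin{proof}
Suppose first that the $X_i$ are compact. For $p$ in the closed unit ball $\mathbb B$, put $m_i(p)=p\cdot w_i+1-|p|$. Let $D_i(p)$ be the set of $x\in X_i$ such that $p\cdot x\le m_i(p)$ and
\[
x\in\cl U_i(y)\quad\text{for all }y\in X_i\text{ with }p\cdot y<m_i(p).
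\]
The budget set contains $w_i$. Its intersections with the sets $\cl U_i(y)$ above are nonempty, compact, convex and nested. So $D_i(p)$ is nonempty, compact and convex. The graph of $D_i$ is closed, because the inequality $p\cdot y<m_i(p)$ persists near $p$.

By Kakutani's theorem there is $(p,x)\in\mathbb B\times X$ such that $x_i\in D_i(p)$ for all $i$ and $p$ maximizes the value of $z=\sum_i(x_i-w_i)$ on $\mathbb B$. If $z\ne0$, then $p=z/|z|$, and the budget constraints give $|z|=p\cdot z\le0$. Hence $z=0$. If $p\ne0$, then $p/|p|$ has the required property, since $m_i(p)\ge p\cdot w_i$. If $p=0$, then $x_i\in\cl U_i(y)$ for all $y\in X_i$, and any unit vector will do.

In general, apply this to the sets $X_i\cap k\mathbb B$ for large $k$, obtaining $(p^k,x^k)$. By (A2) a subsequence converges to some $(p,x)$ with $|p|=1$ and $x\in F(w)$. If $y\in H_i(p,p\cdot w_i)$, then eventually $|y|\le k$ and $p^k\cdot y<p^k\cdot w_i$. So $x_i^k\in\cl U_i(y)$ eventually, and hence $x_i\in\cl U_i(y)$.
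\end{proof}

We now show that the inclusion in Proposition \ref{pro-sep} is generically an equality. A \emph{target} is a pair $(S,q)$ with $\emptyset\ne S\subset N$ and $q\in\mathbb Q^S$. There are countably many targets. Put $K_i(q_i)=\{y\in X_i:u_i(y)>q_i\}$. Let $A(S,q)$ be the set of $w\in X$ at which $S$ has a threat $(\pi,y)$ with $y_i\in K_i(q_i)$ for all $i\in S$. Let $E(S,q)$ be the set of $w\in A(S,q)$ for which some $p\ne0$ satisfies
\begin{equation}\label{eq-edge}
p\cdot y\ge p\cdot w_i\quad\text{for all }i\in S\text{ and }y\in K_i(q_i).
\end{equation}

\begin{proposition}\label{pro-equiv}
Assume (A1). The set $E=\bigcup_{(S,q)}E(S,q)$ is thin, and $C_f(w)=PS(w)$ for all $w\in X\setminus E$.
\end{proposition}
\begin{proof}
Suppose that $x\in PS(w)$ is blocked by a threat $(\pi,y)$ of $S$. Choose rationals with $u_i(x_i)<q_i<u_i(y_i)$ for $i\in S$. Then $w\in A(S,q)$, and \eqref{eq-support} implies \eqref{eq-edge}. So $w\in E$. With Proposition \ref{pro-sep}, this proves the equality.

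Let $w\in E(S,q)$, with $p$ as in \eqref{eq-edge}. The open convex set
\[
G=\{w'\in\R^{n\ell}:p\cdot w_i'<p\cdot w_i\text{ for all }i\}
\]
has $w$ in its closure. For $w'\in G$, $y_i\in K_i(q_i)$ and positive weights, we have $p\cdot\sum_{i\in S}\pi_i(y_i-w_i')>0$. Hence $G$ misses $A(S,q)$, and $E(S,q)$ is thin by Lemma \ref{lem-thin}.
\end{proof}

\begin{theorem}\label{thm-main}
Let $L=\R^\ell$ and assume (A1)--(A3). Then the set of $w\in X$ with $C_f(w)=\emptyset$ is thin. In particular, if every $X_i$ has nonempty interior, the fuzzy core and the core are nonempty on a residual subset of $X$ of full Lebesgue measure.
\end{theorem}
\begin{proof}
By Proposition \ref{pro-equiv}, it suffices to show that $Z=\{w\in X:PS(w)=\emptyset\}$ is thin. Let $w\in Z$ and take $(p,x)$ from Lemma \ref{lem-fix}. Put
\[
Q_i=Q_i(p,p\cdot w_i),\qquad Q=\sum_iQ_i,\qquad c_i=\inf_{y\in Q_i}p\cdot y .
\]
By Lemma \ref{lem-one}(i), $x_i\in\cl Q_i$. Thus $Q$ is nonempty and convex, $c_i\in[-\infty,\infty)$, and
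\begin{equation}\label{eq-closure}
\sum_iw_i\in\cl Q.
\end{equation}

\emph{Step 1: $c_j<p\cdot w_j$ for some $j$.} Otherwise $Q_i\cap H_i(p,p\cdot w_i)=\emptyset$ and $p\cdot x_i\ge p\cdot w_i$ for all $i$. Feasibility gives $p\cdot x_i=p\cdot w_i$. By Lemma \ref{lem-one}(ii), $x_i\in Q_i$ for all $i$. So $x\in PS(w)$, contrary to $w\in Z$.

\emph{Step 2: $\inte Q\neq\emptyset$ unless $w$ lies in a fixed thin set $Z_0$.} Call a subset of $X_i$ an upper set if it contains $U_i(y)$ whenever it contains $y$. Each $Q_i$ is an upper set. Any two upper sets are nested, so the nonempty ones have at most $\ell+1$ different affine hulls. The affine hull of $Q$ is the sum of the affine hulls of the $Q_i$. It therefore belongs to a finite family that does not depend on $w$ or $p$.

Let $Z_0$ be the set of endowments whose total lies in a member of this family other than $\R^\ell$. It is contained in finitely many hyperplanes. If $\inte Q=\emptyset$, then $w\in Z_0$ by \eqref{eq-closure}.

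\emph{Step 3: an open convex set touching $w$.} Suppose that $w\notin Z_0$. Put $b_i=\max\{c_i,p\cdot w_i\}$ and
\[
G=\Big\{w'\in\R^{n\ell}:\ \sum_iw_i'\in\inte Q,\quad p\cdot w_i'<b_i\text{ for all }i\Big\}.
\]
This set is open and convex. The infimum of $p$ on $\inte Q$ is $\sum_ic_i$, which is less than $\sum_ib_i$ by Step 1. Choose $r\in\inte Q$ with $p\cdot r<\sum_ib_i$. Since $p\ne0$, we can write $r=\sum_iw_i'$ with $p\cdot w_i'<b_i$ for all $i$. Thus $w'\in G$. By \eqref{eq-closure} and $p\cdot w_i\le b_i$, we have $(1-t)w+tw'\in G$ for $0<t\le1$. Hence $w\in\cl G$.

\emph{Step 4: $G\cap Z=\emptyset$.} Let $w'\in G\cap X$. Choose $x_i'\in Q_i$ with $\sum_ix_i'=\sum_iw_i'$, and suppose that $u_i(y)>u_i(x_i')$. Then $y\in Q_i$, so $p\cdot y\ge c_i$. Also $y\notin H_i(p,p\cdot w_i)$, so $p\cdot y\ge p\cdot w_i$. Thus $p\cdot y\ge b_i>p\cdot w_i'$, which shows that $x'\in PS(w')$.

By Lemma \ref{lem-thin}, $Z\setminus Z_0$ is thin, and therefore so is $Z$.
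\end{proof}

\subsection{Increasing utilities and the necessity of attainment}

In this subsection $X_i=\R^\ell_+$, so (A2) holds automatically. A \emph{chain} is a set of endowments in which any two distinct members satisfy $w\gg w'$ or $w'\gg w$. The uniform grants $\{(w_i+se)_{i\in N}:s\ge0\}$ form a chain.

\begin{theorem}\label{thm-mon}
Let every $u_i$ be increasing and quasi-concave on $\R^\ell_+$, and assume (A3).
\begin{itemize}
\item[(i)] A quasi-equilibrium exists at every $w\in X$.
\item[(ii)] Every chain contains at most countably many $w$ with $C_f(w)=\emptyset$.
\item[(iii)] Suppose also that every $u_i$ is strictly increasing in each good. If $w\in X$ and $\sum_iw_i\gg0$, then $C_f(\lambda w)\neq\emptyset$ for all but countably many $\lambda>0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) If $y\in H_i(p,m)$, then for small $\eta>0$ the better bundle $y+\eta e$ is also in $H_i(p,m)$. Hence $Q_i(p,m)\cap H_i(p,m)=\emptyset$. By Step 1 in the proof of Theorem \ref{thm-main}, $Z$ is empty.

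(ii) By (i) and Proposition \ref{pro-equiv}, every $w$ with an empty fuzzy core lies in some $E(S,q)$. The vector $p$ in \eqref{eq-edge} is nonnegative, because $K_i(q_i)$ is nonempty and closed under addition of nonnegative vectors. If $w\gg w'$, then $p\cdot w_i'<p\cdot w_i$ for all $i$. So $w'\notin A(S,q)$, as in the proof of that proposition. A chain therefore meets each $E(S,q)$ at most once.

(iii) For a target $(S,q)$ and a set $J$ of goods, let $I(S,q,J)$ be the set of $\lambda>0$ for which $\sum_{i\in S}\pi_i(y_i-\lambda w_i)$ vanishes outside $J$ for some $\pi_i>0$ and $y_i\in K_i(q_i)$. Suppose that $C_f(\lambda w)=\emptyset$. We show that $\lambda$ is the minimum of one of these countably many sets.

Let $(p,x)$ be a quasi-equilibrium at $\lambda w$, and let $J$ be the set of goods with price zero. It suffices to find a target with $\lambda\in I(S,q,J)$ such that $q_i>u_i(x_i)$ and $p\cdot w_i>0$ for $i\in S$. Indeed, if $(\pi,y)$ witnesses $\lambda'\in I(S,q,J)$, then
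\[
\lambda'\sum_{i\in S}\pi_i\,p\cdot w_i=\sum_{i\in S}\pi_i\,p\cdot y_i\ge\lambda\sum_{i\in S}\pi_i\,p\cdot w_i ,
\]
so $\lambda'\ge\lambda$.

If $J\ne\emptyset$, let $S=\{i:p\cdot w_i>0\}$, which is nonempty. For $i\notin S$ both $w_i$ and $x_i$ vanish outside $J$. Hence $\sum_{i\in S}(x_i-\lambda w_i)$ vanishes outside $J$. Take equal weights, and let $y_i$ be $x_i$ plus one unit of a good in $J$.

If $J=\emptyset$, take a threat $(\pi,y)$ of some $S$ that blocks $x$. By \eqref{eq-support} and the definition of a threat, $p\cdot y_i=\lambda\,p\cdot w_i$ for $i\in S$. As $u_i(y_i)>u_i(0)$, we have $y_i\ne0$, and so $p\cdot w_i>0$.

In both cases, rationals with $u_i(x_i)<q_i<u_i(y_i)$ give the required target.
\end{proof}

The next theorem shows that (A3) cannot be weakened in parts (i) and (ii).

\begin{theorem}\label{thm-conv}
Let $u$ be increasing and quasi-concave on $\R^\ell_+$. Suppose that $u$ has no maximum on $B\cap\R^\ell_+\neq\emptyset$ for some closed ball $B$. Then there are an increasing, concave and differentiable function $v$, and vectors $w,\omega\gg0$ in $\R^{2\ell}$, with the following property. For every $s\in[0,1]$, the economy with utilities $(u,v)$ and endowment $w+s\omega$ has no quasi-equilibrium and has an empty fuzzy core.
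\end{theorem}
\begin{proof}
We locate a bundle $x$ at which two upper contour sets have different supporting prices. We then construct a partner who forces agent 1 to $x$, although a better bundle is affordable.

\emph{Step 1: two prices.} Let $\alpha$ be the supremum of $u$ on $B\cap\R^\ell_+$, which is finite by monotonicity. Let $x$ be the limit of a convergent maximizing sequence. Then $u(x)<\alpha$, while $u(x+\eta e)\ge\alpha$ for all $\eta>0$. Choose $k\in B\cap\R^\ell_+$ with $u(k)>u(x)$.

Separate the convex set $\{u\ge u(k)\}$ from $x$ by a vector $\underline p$, and the convex set $\{u\ge\alpha\}$ from $B$ by a vector $\overline p$. By monotonicity we may take both in $\Delta$. Since $x\in B$,
\begin{align}
u(y)\ge u(k)&\ \Longrightarrow\ \underline p\cdot(y-x)\ge0,\label{eq-low}\\
u(y)\ge\alpha&\ \Longrightarrow\ \overline p\cdot(y-x)\ge0.\label{eq-high}
\end{align}
As $x$ lies in the closure of $\{u\ge\alpha\}$, it maximizes $\overline p$ on $B$. The maximizer on a ball is unique, so $\overline p\cdot(k-x)<0\le\underline p\cdot(k-x)$.

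Choose $p^*$ in the open segment from $\underline p$ to $\overline p$ with $\gamma:=p^*\cdot(x-k)>0$. Define
\[
\nu=k+\gamma e-x,\qquad a=\underline p\cdot\nu>0,\qquad g=(\underline p-p^*)/a,\qquad p(t)=p^*-tg.
\]
Then $p^*\cdot\nu=0$, $g\cdot e=0$ and $g\cdot\nu=1$. Moreover $\underline p=p(-a)$, and $\overline p=p(b)$ for some $b>0$. The matrix $M=\nu\nu^{\top}+I-gg^{\top}/|g|^2$ is symmetric and positive definite, and $Mg=\nu$.

\emph{Step 2: the partner and the endowments.} Put $\varepsilon=b/3$ and, for $\xi\in\R^\ell$,
\begin{equation}\label{eq-v}
v(\xi)=\min_{p\in\Delta}\Big\{p\cdot\xi+\frac1{2\varepsilon}(p-p^*)\cdot M(p-p^*)\Big\}.
\end{equation}
This function is concave and increasing. The minimizer is unique, so $v$ is differentiable and $\nabla v(\xi)$ is the minimizer. If $\Gamma$ is the maximum of the quadratic term on $\Delta$, then
\begin{equation}\label{eq-bounds}
\min_j\xi_j\le v(\xi)\le\min_j\xi_j+\Gamma .
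\end{equation}
Choose $R$ and $C$ with $Re-\nu\gg\Gamma e$ and $\nu/\varepsilon+Ce\gg0$. For $s\in[0,\varepsilon]$ put
\[
w_1(s)=x+\nu+se=k+(\gamma+s)e,\qquad
w_2(s)=Re-\nu+s(\nu/\varepsilon+Ce).
\]
After rescaling $s$, this path has the required form. By Proposition \ref{pro-sep} it remains to rule out quasi-equilibria. Suppose that one exists at $w(s)$, with price $p\in\Delta$ and bundles $y$ for agent 1 and $\xi$ for agent 2.

\emph{Step 3: the partner's first-order condition.} For small $\eta>0$ the bundle $w_2(s)-\eta e$ is nonnegative and cheaper than $w_2(s)$. Hence $v(\xi)\ge v(w_2(s))>\Gamma$, and $\xi\gg0$ by \eqref{eq-bounds}. Now \eqref{eq-support} and $p\cdot\xi=p\cdot w_2(s)$ show that $\nabla v(\xi)\cdot\zeta>0$ implies $p\cdot\zeta\ge0$. Both $p$ and $\nabla v(\xi)$ lie in $\Delta$, so they are equal. Thus $p$ is the minimizer in \eqref{eq-v}, and there is $\sigma\ge0$ with $p\cdot\sigma=0$ and
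\[
\xi+M(p-p^*)/\varepsilon-\sigma\in\R e.
\]
By feasibility, $\xi-(x-y+s\nu/\varepsilon)\in\R e$. Put $d=p-p(s)$ and $h=y+\sigma-x$. Since $M(p-p^*)=Md-s\nu$, we obtain
\begin{equation}\label{eq-h}
h=Md/\varepsilon+ce\quad\text{for some }c\in\R .
\end{equation}

Put $\tau=d\cdot\nu$ and $\kappa=d\cdot Md/\varepsilon\ge0$. We have $d\cdot e=0$ and $p(s)\cdot(\nu+se)=0$. Agent 1's budget equation therefore gives
\[
p\cdot h=p\cdot(w_1(s)-x)=\tau .
\]
By \eqref{eq-h}, $d\cdot h=\kappa$ and $g\cdot h=\tau/\varepsilon$. Since $p(t)=p-d-(t-s)g$,
\begin{equation}\label{eq-key}
p(t)\cdot h=\Big(1-\frac{t-s}{\varepsilon}\Big)\tau-\kappa\quad\text{for all }t.
\end{equation}

\emph{Step 4: the contradiction.} The bundle $k$ is cheaper than $w_1(s)$, so
\begin{equation}\label{eq-better}
u(x+h)\ge u(y)\ge u(k)>u(x).
\end{equation}
By \eqref{eq-low} and \eqref{eq-key} with $t=-a$,
\begin{equation}\label{eq-tau}
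\Big(1+\frac{a+s}{\varepsilon}\Big)\tau\ge\kappa\ge0 .
\end{equation}
Suppose that $\tau>0$. Then $x+\eta e$ is cheaper than $w_1(s)$ for small $\eta>0$, so $u(x+h)\ge u(y)\ge\alpha$. By \eqref{eq-high}, $p(b)\cdot h\ge0$. But $b-s\ge2\varepsilon$, so \eqref{eq-key} gives $p(b)\cdot h\le-\tau<0$.

Hence $\tau=0$. Then \eqref{eq-tau} gives $\kappa=0$, that is, $d=0$. By \eqref{eq-h}, $h=ce$, and $p\cdot h=0$ gives $h=0$. This contradicts \eqref{eq-better}.
\end{proof}

Theorems \ref{thm-mon} and \ref{thm-conv} together give a characterization.

\begin{corollary}\label{cor-max}
For an increasing quasi-concave function $u$ on $\R^\ell_+$, the following are equivalent.
\begin{itemize}
\item[(a)] $u$ attains a maximum on every closed ball that meets $\R^\ell_+$.
\item[(b)] With every increasing, concave and continuous partner, a quasi-equilibrium exists at every endowment.
\item[(c)] With every such partner, each chain contains at most countably many endowments with an empty fuzzy core.
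\end{itemize}
\end{corollary}

\subsection{General commodity spaces}\label{sec-inf}

Let $L$ now be any real Hausdorff topological vector space. An \emph{ellipse} is the image of the closed unit disc under an injective affine map $\R^2\to L$. We replace (A3) by two assumptions.
\begin{itemize}
\item[(B1)] There is $e\in L$ such that, for all $i$, $x\in X_i$ and $\delta>0$, the bundle $x+\delta e$ lies in $X_i$ and is strictly preferred by $i$ to every bundle in some neighborhood of $x$ in $X_i$.
\item[(B2)] Each $u_i$ attains a maximum on $B\cap X_i$ for every ellipse $B$ that meets $X_i$.
\end{itemize}
Increasing functions on $\R^\ell_+$ satisfy (B1) automatically. In general, (B1) holds if each $u_i$ is obtained by breaking the ties of an upper semi-continuous function that increases strictly in the direction $e$. Since supporting prices need not exist, we work instead with
\[
\bar u_i(x)=\inf_{\delta>0}u_i(x+\delta e)\ \ge\ u_i(x).
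\]

\begin{lemma}\label{lem-plane}
Assume (A1), (B1) and (B2).
\begin{itemize}
\item[(i)] $\bar u_i$ is quasi-concave and upper semi-continuous, and $\bar u_i(x+\delta e)>\bar u_i(x)$ for $\delta>0$.
\item[(ii)] If $u_i(y)>u_i(x)$ and $\delta>0$, then $\bar u_i(x+\lambda(y+\delta e-x))\ge\bar u_i(x)$ for all sufficiently small $\lambda>0$.
\end{itemize}
\end{lemma}
\begin{proof}
We omit the index on the utility functions.

(i) An infimum of quasi-concave functions is quasi-concave. If $\bar u(x)<c$, choose $\delta>0$ with $u(x+2\delta e)<c$. By (B1) at $x+\delta e$, we have $\bar u(y)\le u(y+\delta e)<c$ for $y$ near $x$. Finally, $\bar u(x+\delta e)\ge u(x+\delta e)>u(x+\delta e/2)\ge\bar u(x)$.

(ii) By quasi-concavity, it suffices to find a point $z$ with $u(z)\ge\bar u(x)$ on the segment $J=\{x+\lambda(y+\delta e-x):0<\lambda\le1\}$. If $y-x$ is a multiple of $e$, the multiple is positive, and every point of $J$ will do.

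Otherwise let $\Pi$ be the plane through $x$, $y$ and $x+e$, with any Euclidean structure. The set $T=\{z\in X_i\cap\Pi:u(z)\ge\bar u(x)\}$ is convex and contains $x+\eta e$ for all $\eta>0$. Suppose that it misses $J$. Since $x$ lies in both closures, there is a nonzero linear function $f$ on $\Pi-x$ with $f\ge0$ on $T-x$ and $f\le0$ on $J-x$. Thus $f(e)\ge0$ and $f(y-x)+\delta f(e)\le0$. As $f\ne0$, this forces $f(y-x)<0$.

So $y$ belongs to $H=\{h\in X_i\cap\Pi:f(h-x)<0\}$. Every $h\in H$ lies outside $T$, so $u(h)<u(x+\eta e)$ for all $\eta>0$. Hence $x$ lies in the closure of $U_i(h)\cap\Pi$. No $h$ is best in $H$, because $h+\eta e\in H$ for small $\eta>0$. By (B2), Lemma \ref{lem-one}(ii) applies within $\Pi$. It gives $u(x)\ge u(y)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm-inf}
Assume (A1), (A2), (B1) and (B2). Let $w\in X$ and put $w_i(s)=w_i+se$. Then $C_f(w(s))\ne\emptyset$ for all but countably many $s\ge0$.
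\end{theorem}
\begin{proof}
Define targets and the sets $A(S,q)$ as before. Fix $s\ge0$ that is not the infimum of any of the countably many sets $\{t\ge0:w(t)\in A(S,q)\}$. By Lemmas \ref{lem-usc} and \ref{lem-plane}(i), there is an allocation $x$ in the fuzzy core at $w(s)$ for the utilities $\bar u_i$. We claim that $x\in C_f(w(s))$.

Otherwise $w(s)\in A(S,q)$ for some target with $q_i>u_i(x_i)$ for $i\in S$. By the choice of $s$, also $w(s-2\delta)\in A(S,q)$ for some $\delta>0$. So there are bundles $y_i$ with $u_i(y_i)>u_i(x_i)$, and positive weights $\pi_i$ on $S$ summing to one, such that
\[
\sum_{i\in S}\pi_i\big(y_i+\delta e-w_i(s)\big)=-\delta e .
\]
For $\varepsilon>0$ put $\alpha_i=1+\varepsilon\pi_i$ for $i\in N$. Let $z_i=x_i$ for $i\notin S$, and
\[
z_i=x_i+\frac{\varepsilon\pi_i}{\alpha_i}(y_i+\delta e-x_i)\quad\text{for }i\in S.
\]
By Lemma \ref{lem-plane}(ii), $\bar u_i(z_i)\ge\bar u_i(x_i)$ for all $i$ when $\varepsilon$ is small. Since $x$ is feasible, $\sum_{i\in N}\alpha_i(z_i-w_i(s))=-\varepsilon\delta e$. The weights $\alpha_i$ and the bundles $z_i+\varepsilon\delta e/(n+\varepsilon)$ thus form a threat of $N$. By Lemma \ref{lem-plane}(i) it blocks $x$ for the utilities $\bar u_i$, a contradiction.
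\end{proof}

\subsection{Examples}

In the following examples $X_i=\R^2_+$ and $w_i=(a_i,b_i)$. The first shows that (A3) cannot be omitted from Theorem \ref{thm-main}.

\begin{example}\label{ex-open}
Let $u_1(a,b)=a$ if $b>1$ and $u_1(a,b)=b-2$ otherwise. Let $u_2(a,b)=\sqrt{ab}$. Both functions are increasing and quasi-concave. Suppose that $w\gg0$ and $b_1>1$. At an individually rational allocation, agent 1 has more than one unit of the second good and agent 2 has some of both goods. For small $\eta>0$, both gain if agent 1 gives up $\eta$ units of the second good for $\eta^2$ units of the first. So even the ordinary core is empty on this open set.
\end{example}

The second shows that the hypotheses of \citet{song2026} and \citet{allouch2004} need not hold generically under (A1)--(A3).

\begin{example}\label{ex-stab}
Let $u_1(a,b)=1$ if $b>1$ and $u_1(a,b)=0$ otherwise. Let $u_2(a,b)=a$ and $u_3(a,b)=b$. Assumptions (A1)--(A3) hold. For $w\gg0$ with $b_1>1$ and small $\eta\ge0$, consider the feasible allocation
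\[
x(\eta)=\big((a_1+\eta,\,1+\eta),\ (a_2+a_3-\eta,\,b_1-1-\eta),\ (0,\,b_2+b_3)\big).
\]
Agent 1 blocks $x(0)$. For small $\eta>0$ she is satiated, and neither of the others can block alone.

A threat of $\{2,3\}$ with $\rho=\pi_3/\pi_2$ gives utilities at most $a_2+\rho a_3$ and $b_3+b_2/\rho$, and these bounds can be attained together. So some threat with ratio $\rho$ blocks $x(\eta)$ exactly when $1-\eta/a_3<\rho<1$. Thus $x(\eta)\notin C_f(w)$, but any fixed threat fails to block $x(\eta)$ once $\eta>0$ is small enough. Local fuzzy-coalition stability therefore fails at $x(0)$.

The set of individually rational feasible utility vectors is not closed either. It contains $(1,\,a_2+a_3,\,b_1+b_2+b_3-1-\eta)$ for small $\eta>0$, but not for $\eta=0$.
\end{example}

The third shows that the fuzzy core cannot be replaced by the set of Walrasian allocations in Theorem \ref{thm-main}.

\begin{example}\label{ex-walras}
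Let $u_2(a,b)=\sqrt{ab}$, $\rho(t)=\min\{\max\{t,1\},3\}$, and
\[
u_1(a,b)=\max\{t\ge0:\rho(t)a+b\ge t\}.
\]
Since $\rho(t)/t$ is nonincreasing, $u_1(a,b)\ge t$ is equivalent to $\rho(t)a+b\ge t$. Hence $u_1$ is increasing, quasi-concave and upper semi-continuous.

Take both endowments near $(1/2,1)$, so that $\theta=b_1/(1-a_1)$ is near $2$. Agent 2's demand exists only at strictly positive prices, which we write as $(r,1)$. Agent 1's wealth is $m=ra_1+b_1$.

If $r\le\theta$, then $m\ge r$ and $u_1(m/r,0)=3m/r$. Since $r<3$, no other affordable bundle is as good. If $r>\theta$, then $u_1(0,m)=m$ and $\rho(m)<r$, so again no other affordable bundle is as good. The aggregate excess demand for the first good is therefore at least $b_1/\theta+(b_2/\theta-a_2)/2$ in the first case, and at most $-a_1+(b_2/\theta-a_2)/2$ in the second. These bounds are near $1/2$ and $-1/2$. So there is no Walrasian equilibrium on an open set of endowments.
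\end{example}

\section{Concluding remarks}\label{sec-4}

Under (A1)--(A3), discontinuities can empty the fuzzy core only on a thin set of endowments. Example \ref{ex-ties} shows that countably many hypersurfaces can be needed, that their union can be dense in an open set, and that the utility representation cannot be dispensed with. For increasing quasi-concave utilities, Corollary \ref{cor-max} identifies attainment on balls as the exact individual condition behind the existence of quasi-equilibria and the countability of exceptions along chains.

The results have three limits. First, they do not decide whether the fuzzy core is nonempty at a specified endowment, so they do not contain the theorem of \citet{song2026}. Second, we do not claim that (A3) is necessary if one asks only for an exceptional set of measure zero. We leave open the exact condition for that weaker conclusion. Third, the results do not carry over to the TU-fuzzy core of \citet{song2026}. On $\R_+$, let $u_1(0)=-1$, $u_1(x)=x$ for $x>0$, and $u_2(x)=2x$. These functions are concave and satisfy (A3). Yet total utility has no maximum on $F(w)$ when $w\ne0$, so the TU-fuzzy core is empty at every such endowment.

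\end{document}
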